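\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\sign}{sign}
\newcommand{\cS}{\mathcal S}
\newcommand{\cU}{\mathcal U}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\nb}{\bar n}

\begin{document}
\title{Exact Purification of Jointly Trained Convolutional Neural Networks Via Robust Label Recovery: Guarantees for Small Filters and Overwhelming Contamination}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Purification restores the contaminated weights of a trained network from its training inputs and its initialization, without the labels. Consider a one-hidden-layer ReLU convolutional neural network (CNN) with $p$ filters of size $k$, whose two layers are trained together on $n$ inputs of $m$ patches each. The existing guarantee needs $k\gg mn$, tolerates a contaminated fraction $\epsilon\ll(mn)^{-1/2}$, and recovers the output layer only approximately. We prove that both layers can be recovered exactly, even when $\epsilon$ tends to one and the output layer is lost entirely. For Gaussian inputs and large filters, a width of order $(mn)^3\log^4p/(1-\epsilon)^2$ suffices. For class labels, the decoder solves one linear program and repeats the training once, and it works at polynomial width for every $k\ge2$. For real labels, the same program lowers the known mean squared error of the output layer from order $1/p$ to order $1/p^2$. A second decoder, not known to be efficient, makes that error zero under a mild limit on the training time.
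\end{abstract}

\section{Introduction}
The parameters of a CNN can be altered after training, by faulty storage, a noisy channel or an attacker. An overparameterized network has far more weights than training examples, so its weights are redundant. One can therefore hope to correct them as one corrects a codeword.

Gao and Lafferty \cite{GL} introduced this problem under the name of model repair. They used $\ell_1$ decoding \cite{CT}, which withstands a majority of outliers when these are independent of the design; see also \cite{DNS,DGKLP}. Lu, Huang and Wang \cite{LHW,LHW0} extended the method to ReLU CNNs with Gaussian inputs and non-overlapping patches. Their main result \cite[Theorem 2]{LHW} assumes that
\[
\frac{mn\log(mn)}{k},\qquad \frac{\log p}{k},\qquad \frac{(mn)^3\log^4p}{p},\qquad mn\gamma,\qquad \epsilon\sqrt{mn}
\]
are small, where $\gamma$ is the step size. It recovers the hidden layer exactly, and the output layer with mean squared error $O((mn)^3\log p/p)$. For fully connected tanh networks, \cite[Theorem 5.2]{GL} allows $\epsilon\to1$, but its output-layer error is also of order $1/p$. Both papers obtain exact recovery only after changing the training, so that the output layer is refitted on frozen filters. We know of no later guarantee that improves on these.

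These methods decode each filter separately. We decode all filters together, using the fact that the same $n$ residuals drive all of them. The information that weight updates carry about the data has been exploited for label recovery in federated learning \cite{DBKV,CV} and for input reconstruction \cite{IBTM,TMMC}. Those works do not address the exact repair of contaminated weights. Our analysis of training follows the tangent kernel approach \cite{JGH,DZPS,OS}, and networks with prescribed gates appear in \cite{FMS}.

Our contributions are the following.
\begin{itemize}
\item For class labels, a polynomial-time algorithm recovers both jointly trained layers exactly, after any number of steps. For the inputs and filters of \cite{LHW}, the condition $\epsilon\ll(mn)^{-1/2}$ is replaced by $1-\epsilon\gg(mn)^{3/2}\log^2p/\sqrt p$.
\item Large filters are unnecessary. With Gaussian inputs the algorithm succeeds at polynomial width for every $k\ge2$. The guarantee also covers deterministic inputs and overlapping patches.
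\item For arbitrary real labels, the algorithm has output-layer mean squared error $O(mn(n+\log p)^2\log p/((1-\epsilon)^2p^2))$.
\item For arbitrary real labels, a second decoder recovers both layers exactly when $(1-\epsilon)k\ge2\log p$. The ReLU training map is discontinuous in the labels, and we handle this by analytic continuation in the initialization.
\end{itemize}

These gains have costs. Our decoders need the step size and the number of steps, and exact recovery repeats the training on decoded labels. Our step-size condition differs from that of \cite{LHW}, as explained after Theorem~\ref{thm:main}. For real labels, the exact decoder is not known to run in polynomial time, and its guarantee limits the training time.

Section~\ref{sec:prob} sets up the problem, Section~\ref{sec:alg} describes the algorithm, and Section~\ref{sec:theory} states and proves the guarantees. Section~\ref{sec:concl} concludes. The supporting lemmas are proved in the Appendix.

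\section{Problem formulation}\label{sec:prob}
\subsection{CNN model}
The training set consists of inputs $x_1,\dots,x_n$ and labels $y\in[-1,1]^n$. With $\psi(u)=\max(u,0)$, the network is
\[
f(x)=\frac1{\sqrt p}\sum_{j=1}^p\sum_{a=1}^m\beta_j\,\psi(W_j^\top P_ax),
\]
where $P_ax\in\mathbb R^k$ is the $a$-th patch of $x$. Patches may overlap. Put
\[
N=mn,\qquad \xi_{sa}=P_ax_s/\sqrt k,\qquad w_j=\sqrt k\,W_j .
\]
We stack the $w_j$ into $w\in\mathbb R^{pk}$, and let $\Xi$ be the $k\times N$ matrix with columns $\xi_{sa}$. Unmarked norms are Euclidean or operator norms.

For a gate pattern $\sigma\in[0,1]^{n\times m}$, let $g[\sigma]$ be the $k\times n$ matrix whose $s$-th column is $\sum_a\sigma_{sa}\xi_{sa}$. The pattern of a filter $u\in\mathbb R^k$ is $\sigma_{sa}=\mathbb I\{u^\top\xi_{sa}>0\}$, and we write $g(u)$ for its matrix. For $\chi\ge2$, call the inputs \emph{$\chi$-regular} if
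\begin{equation}\label{eq:reg}
\|\Xi\|\le\chi,\qquad \min_{s,a}\|\xi_{sa}\|\ge\frac1\chi,\qquad
\mathbb E_{u\sim\mathcal N(0,I_k)}\|g(u)v\|_1\ge\frac{\sqrt{km}}{\chi}\|v\|\quad(v\in\mathbb R^n).
\end{equation}
Then $\|g[\sigma]\|\le\chi\sqrt m$ for every pattern. By Lemma~\ref{lem:gauss}, the inputs of \cite{LHW} are $4$-regular with high probability.

\subsection{Corrupted model}
After $T\ge1$ training steps we observe
\[
\Theta_j=W_j(T)+z_j/\sqrt k,\qquad \eta=\beta(T)+z_\beta .
\]
The entries $z_{ji}$ are independent. Each is zero with probability at least $\alpha=1-\epsilon$, and its law is otherwise arbitrary. The data, the initialization and $z=(z_j)_j$ are independent, and we condition on the data except in Lemma~\ref{lem:gauss}. We assume nothing about $z_\beta$, because our decoders never read $\eta$.

\subsection{Notation and standing assumptions}
Let $p\ge3$, $\ell=\log p$, $\nb=n+\ell$ and $\lambda=\log(2N)$. We use two constants $C_1=\chi^{c_1}$ and $C_0=\chi^{c_0}$. Here $c_1$ is a large absolute constant, and $c_0$ is an absolute constant that is large in terms of $c_1$. We write $a\lesssim b$ if $a\le\chi^cb$ for an absolute $c$ that depends on neither $c_0$ nor $c_1$. Throughout, the inputs are $\chi$-regular and
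\begin{equation}\label{eq:H}
\delta:=\frac{N^{3/2}\ell^2}{\alpha\sqrt p}\le\frac1{C_0},\qquad 0<\gamma\le\frac1{C_0m^2n}.
\end{equation}
Define
\[
\Lambda_0=C_1\sqrt{\nb/m},\qquad R=C_1^2\sqrt{\nb\ell/p},\qquad \cE=m\sqrt{np}\,R^2 .
\]
These will bound the accumulated residual, the change of a preactivation, and the nonlinear part of the output, respectively. We have $\nb\le2n\ell$. Since $\lambda\le\ell$ and $\lambda^2\lesssim N$, we also have $\nb\lambda\lesssim\ell n\sqrt m$ and $\nb\lambda^2\lesssim N\ell^2$. Hence
\begin{equation}\label{eq:small}
\frac{NR}\alpha\lesssim C_1^2\delta,\qquad
\frac{m^2\sqrt n\,R\Lambda_0}\alpha\lesssim C_1^3\delta,\qquad
\lambda\cE\lesssim C_1^4\min\Big\{\delta,\ \sqrt{m\nb}\,\frac{N\ell^2}{\sqrt p}\Big\}.
\end{equation}
The choice of $c_0$ makes these three quantities smaller than any prescribed power of $1/C_1$.

\section{Purification Algorithm for One-Hidden-Layer CNN}\label{sec:alg}
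\subsection{CNN model training}
Training is the alternating gradient descent of \cite{GL,LHW} on the loss $\frac12\sum_s(y_s-f(x_s))^2$. The step size is $\gamma$ for $\beta$ and $\gamma/k$ for $W$, and $\psi'(0)=0$. Let $g_j(t)=g(w_j(t))$. Define $D_\beta(t)\in\mathbb R^{p\times n}$ by its rows and $D_W(t)\in\mathbb R^{pk\times n}$ by its blocks:
\[
[D_\beta(t)]_j=\frac{w_j(t)^\top g_j(t)}{\sqrt p},\qquad [D_W(t)]_j=\frac{\beta_j(t+1)\,g_j(t)}{\sqrt p}.
\]
Algorithm~\ref{alg:train} gives the iteration in this notation. With $G(t)=D_\beta(t)^\top D_\beta(t)$, its two residuals are related by $r'(t)=(I-\gamma G(t))r(t)$.

\begin{algorithm}[ht]
\caption{Joint training of both layers}\label{alg:train}
\begin{algorithmic}
\STATE Draw all entries of $\beta(0)$ and $w(0)$ independently from $\mathcal N(0,1)$.
\FOR{$t=0$ to $T-1$}
\STATE $r(t)=y-D_\beta(t)^\top\beta(t)$, \quad $\beta(t+1)=\beta(t)+\gamma D_\beta(t)r(t)$
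\STATE $r'(t)=y-D_\beta(t)^\top\beta(t+1)$, \quad $w(t+1)=w(t)+\gamma D_W(t)r'(t)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Robust recovery for CNN purification}
From now on, $\beta_j,w_j,g_j$ without a time argument denote initial values. We write $\Delta\beta(t)=\beta(t)-\beta$ and $\Delta w(t)=w(t)-w$. Let $D_\beta$ have rows $w_j^\top g_j/\sqrt p$, and let $D_W$ have blocks $\beta_jg_j/\sqrt p$. Put
\begin{equation}\label{eq:mats}
\begin{gathered}
f_0=D_\beta^\top\beta,\qquad G=D_\beta^\top D_\beta,\qquad H=D_W^\top D_W,\qquad A=I-\gamma G,\\
K=G+HA,\qquad L=I-\gamma K,\qquad J_t=\gamma\sum_{t'<t}L^{t'} .
\end{gathered}
\end{equation}
None of these depends on the labels. Lemma~\ref{lem:lin} shows that $A$ and $J_T$ are invertible.

Let $F_j=\{(s,a):|w_j^\top\xi_{sa}|\le R\}$. Filter $j$ is \emph{stable} if $F_j$ is empty. Let $\cS$ be the set of stable filters and $\cU$ its complement. If $M$ is a set of filters or of positions $(j,i)$, then $D_M$ denotes the corresponding rows of $D_W$, and the same subscript restricts vectors. Algorithm~\ref{alg:pur} is our efficient decoder.

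\begin{algorithm}[ht]
\caption{Purification through label recovery}\label{alg:pur}
\begin{algorithmic}
\STATE {\bfseries Input:} $\Theta$, the inputs, the initialization, $\gamma$, $T$, $\chi$, and optionally a finite label set $\mathcal Y$.
\STATE $\widetilde u\in\argmin_{u\in\mathbb R^n}\|(\sqrt k\,\Theta-w)_{\cS}-D_{\cS}u\|_1$
\STATE $\widetilde y=f_0+(AJ_T)^{-1}\widetilde u$
\IF{$\mathcal Y$ is given}
\STATE Round each $\widetilde y_s$ to $\mathcal Y$. Run Algorithm~\ref{alg:train} on these labels from the given initialization to obtain $(\widetilde\beta,\widetilde w)$.
\ELSE
\STATE $\widetilde\beta=\beta+D_\beta A^{-1}\widetilde u$, \quad $\widetilde w=w+D_W\widetilde u$
\ENDIF
\STATE {\bfseries Output:} $\widetilde\beta$ and $\widetilde W=\widetilde w/\sqrt k$.
\end{algorithmic}
\end{algorithm}

\subsection{Design matrix $D_W$}
Write $r_0=y-f_0$ and $\bar r(t)=\gamma\sum_{t'<t}r(t')$. If the network were linear in its parameters, we would have $\bar r(T)=J_Tr_0$, $\Delta\beta(T)=D_\beta\bar r(T)$ and $\Delta w(T)=D_WA\bar r(T)$. Algorithm~\ref{alg:pur} inverts these relations.

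The regression has $n$ unknowns and nearly $pk$ equations. Each regression in \cite{LHW} has $mn$ unknowns and $k$ equations, and returns $\Theta_j$ unchanged if the patches span $\mathbb R^k$. In addition, the factors $\beta_j$ make the blocks of $D_W$ symmetric in distribution. The output-layer design of \cite{LHW} has nonnegative entries, and its nonzero mean causes the condition on $\epsilon\sqrt{mn}$.

\section{Theoretical Recovery Guarantee}\label{sec:theory}
We begin with the properties of the design and of Gaussian inputs. Both lemmas are proved in the Appendix. Let $\cC=\{(j,i):j\in\cS,\ z_{ji}=0\}$ and $\cZ=\{\cU,\{1\},\dots,\{p\}\}$.

\begin{lemma}\label{lem:design}
With probability at least $1-1/p$, the following hold for all $j,s,a$ and all $v\in\mathbb R^n$.
\begin{enumerate}
\item[(i)] $|\beta_j|+|w_j^\top\xi_{sa}|\lesssim\sqrt\ell$, \ $\sum_j\big(\beta_j^2+(w_j^\top\xi_{sa})^2\big)\lesssim p$, \ and $\sum_{j:(s,a)\in F_j}(1+\beta_j^2)\lesssim pR$.
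\item[(ii)] $|\sum_{j\in Z}\beta_j(D_\beta v)_j|\lesssim\sqrt{\nb}\,\|(D_\beta v)_Z\|$ whenever $Z$ or its complement belongs to $\cZ$.
\item[(iii)] $\|D_{\cS}v\|\gtrsim\sqrt m\|v\|$, \ $\|D_{\cC}v\|_1\gtrsim\alpha\sqrt{pkm}\|v\|$, \ and $\|D_{\cS}^\top\sign(z_{\cS})\|\lesssim\sqrt{km\ell}$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:gauss}
Let the $N$ patches be independent $\mathcal N(0,I_k)$ vectors. The following hold with suitable absolute constants $C,C'$.
\begin{enumerate}
\item[(i)] If $k\ge CN$, the inputs are $4$-regular with probability at least $1-2e^{-k/C}$.
\item[(ii)] If $2\le k<CN$ and $0<\kappa<1$, they are $(2N/\kappa)^{C'}$-regular with probability at least $1-\kappa$.
\item[(iii)] If $\alpha^2k\ge C'(N+\ell)$, the filterwise programs $\min_v\|\sqrt k\,\Theta_j-w_j-\Xi v\|_1$ of \cite{GL,LHW} recover $W(T)$ exactly with probability at least $1-1/p$.
\end{enumerate}
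\end{lemma}

We need to control Algorithm~\ref{alg:train} and also a polynomial version of it. A \emph{schedule} is a list of patterns $\sigma_j(t)\in\{0,1\}^{n\times m}$. Its \emph{gated run} is Algorithm~\ref{alg:train} with $g_j(t)$ replaced by $g[\sigma_j(t)]$. The iterates of a gated run are polynomials in the starting point and the labels. Complex labels are therefore allowed, and transposes are never conjugated.

Let $\theta=(\beta,w)$ satisfy the inequalities of Lemma~\ref{lem:design}. For $Z\in\cZ$ and $\tau\in[0,1]$, obtain $\theta^{Z,\tau}$ by multiplying $(\beta_j,w_j)$ by $\tau$ for each $j\in Z$. A gated run is \emph{admissible} if
\begin{itemize}
\item it starts at some $\theta^{Z,\tau}$;
\item its labels $y\in\mathbb C^n$ satisfy $\|y\|\le21\sqrt{m\nb}$;
\item each $\sigma_j(t)$ agrees outside $F_j$ with the pattern of filter $j$ in $\theta$.
\end{itemize}
For such a run, $g_j$, $F_j$ and $\cS$ remain those of $\theta$. The symbols $\beta,w$ refer to the scaled starting point, and so do $D_\beta$, $D_W$ and the quantities in \eqref{eq:mats}. Define
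\[
\Lambda(t)=\gamma\sum_{t'<t}\|r(t')\|,\qquad e(t)=r_0-K\bar r(t)-r(t).
\]

\begin{theorem}\label{thm:train}
Assume \eqref{eq:H} and the inequalities of Lemma~\ref{lem:design}. Consider either (A) Algorithm~\ref{alg:train}, with any $y\in[-1,1]^n$ and any $T$, or (B) an admissible run with
\begin{equation}\label{eq:time}
\gamma mT\le\frac{\sqrt p}{C_0N\ell^2}.
\end{equation}
Then $\Lambda(T)\le\Lambda_0$, and for all $t\le T$ and all $j$,
\begin{align}
&|\Delta\beta_j(t)|\le1,\qquad \|\Delta w_j(t)\|\le R/\chi,\qquad \|\Delta\beta(t)\|\lesssim\sqrt{\nb},\label{T1}\\
&\|e(t)\|\lesssim\cE,\qquad \|r(t)\|\lesssim\|L^tr_0\|+\lambda\cE,\label{T2}\\
&\|\Delta\beta(t)-D_\beta\bar r(t)\|+\|\Delta w_{\cS}(t)-D_{\cS}A\bar r(t)\|\lesssim\sqrt m\,R\Lambda(t),\label{T3}\\
&\|\Delta w(t)-D_WA\bar r(t)\|\lesssim\sqrt{mR}\,\Lambda(t).\label{T4}
\end{align}
In case (A), the run is admissible and $\|r(t)\|\le(1-\gamma m/C_1)^t\|r(0)\|$.
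\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:train}]
Suppose $\Lambda(t)\le\Lambda_0$. By Lemma~\ref{lem:step} in the Appendix, the run is admissible and \eqref{T1}--\eqref{T4} hold up to time $t$. By induction, it suffices to show that $\Lambda(t+1)\le\Lambda_0$ when $t<T$. Summing \eqref{T2} and using Lemma~\ref{lem:lin}(iii) and \eqref{eq:small}, we get
\begin{equation}\label{eq:boot}
\Lambda(t')\lesssim\sqrt{\nb/m}\,\Big(1+C_1^4\,\gamma mt'\,\frac{N\ell^2}{\sqrt p}\Big)\qquad(t'\le t+1).
\end{equation}
In case (B) the bracket is at most $2$. Hence $\Lambda(t+1)\le\Lambda_0$ for large $c_1$.

In case (A) we show that the residual contracts. Let $t'<t$. The matrix $G(t')$ is positive semidefinite, and $\gamma\|G(t')\|\le1$ by \eqref{eq:basic} and \eqref{eq:dD}. So $\|r'(t')\|\le\|r(t')\|$. The difference quotients of $\psi$ lie in $[0,1]$, and therefore
\[
r(t'+1)=(I-\gamma\widehat H)r'(t'),\qquad \widehat H=\frac1p\sum_j\beta_j(t'+1)^2\,g[\hat\sigma_j]^\top g_j(t')
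\]
for some patterns $\hat\sigma_j\in[0,1]^{n\times m}$. For a stable filter both gate matrices equal $g_j$. Lemma~\ref{lem:design}(i) and \eqref{T1} give
\[
\|\widehat H-H\|\lesssim\frac mp\Big(\sum_{j\in\cU}(1+\beta_j^2)+\sum_j|\beta_j(t'+1)^2-\beta_j^2|\Big)\lesssim m\big(NR+\sqrt{\nb/p}\big).
\]
By \eqref{eq:small} and \eqref{eq:basic}, this is at most $\lambda_{\min}(H)/2$. Thus $\|r(t'+1)\|\le(1-\chi^{-c}\gamma m)\|r(t')\|$ for an absolute $c$. Split time into blocks of length $t_0=\lceil1/(\gamma m)\rceil$. The block sums of $\|r\|$ decay geometrically, so \eqref{eq:boot} yields
\[
\Lambda(t+1)\lesssim\Lambda(\min\{t+1,t_0\})\lesssim\sqrt{\nb/m}.
\]
Again $\Lambda(t+1)\le\Lambda_0$ for large $c_1$.
\end{proof}

The estimate \eqref{T3} says that the stable filters form a linear codeword up to a relative error of order $R$. Our first main theorem shows that this is accurate enough to determine each label.

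\begin{theorem}\label{thm:main}
Let the inputs be $\chi$-regular and assume \eqref{eq:H}, that is,
\[
p\ge\frac{C_0^2(mn)^3\log^4p}{(1-\epsilon)^2},\qquad \gamma\le\frac1{C_0m^2n}.
\]
With probability at least $1-1/p$, Algorithm~\ref{alg:pur} has the following properties for all $y\in[-1,1]^n$ and all $T\ge1$.
\begin{enumerate}
\item[(i)] Suppose the labels belong to a given set $\mathcal Y$ whose elements are at least $C_0\delta$ apart, for example $\{-1,0,1\}$. Then
\[
\widetilde W=W(T)\qquad\text{and}\qquad\widetilde\beta=\beta(T).
\]
\item[(ii)] If no label set is given, then
\[
\frac1p\|\widetilde\beta-\beta(T)\|^2\le\frac{C_0\,mn\,\nb^2\log p}{(1-\epsilon)^2p^2},\qquad
k\|\widetilde W-W(T)\|_F^2\le\frac{C_0\,\nb^{3/2}\sqrt{\log p}}{(1-\epsilon)\sqrt p}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Work on the event of Lemma~\ref{lem:design}, which involves neither $y$ nor $T$. By convexity of the absolute value and Lemma~\ref{lem:design}(iii), every $v$ satisfies
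\begin{equation}\label{eq:sharp}
\|z_{\cS}+D_{\cS}v\|_1-\|z_{\cS}\|_1\ge\|D_{\cC}v\|_1+\sign(z_{\cS})^\top D_{\cS}v\gtrsim\alpha\sqrt{pkm}\,\|v\|.
\end{equation}
The last step uses $\alpha\sqrt p\ge C_0\ell^2$.

Let $u^*=A\bar r(T)$. The response in the linear program is $D_{\cS}u^*+b+z_{\cS}$, where $\|b\|\lesssim\sqrt mR\Lambda(T)$ by \eqref{T3}. For $v=u^*-\widetilde u$, optimality gives $\|z_{\cS}+b+D_{\cS}v\|_1\le\|z_{\cS}+b\|_1$. The left side of \eqref{eq:sharp} is then at most $2\|b\|_1\le2\sqrt{pk}\|b\|$. Therefore
\begin{equation}\label{eq:u}
\|\widetilde u-A\bar r(T)\|\lesssim R\Lambda(T)/\alpha .
\end{equation}
Lemma~\ref{lem:inv} in the Appendix turns this into $\|\widetilde y-y\|_\infty\lesssim C_1^4\delta$. So $\|\widetilde y-y\|_\infty\le C_0\delta/3$. In case (i), rounding returns $y$. Training is deterministic given the initialization, and (i) follows.

For (ii), combine \eqref{eq:u} with \eqref{T3}, \eqref{T4} and \eqref{eq:basic}. Since $R\le\alpha$,
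\[
\|\widetilde\beta-\beta(T)\|\lesssim\frac{m\sqrt n\,R\Lambda_0}\alpha,\qquad
\|\widetilde w-w(T)\|^2\lesssim m\Lambda_0^2\Big(\frac{R^2}{\alpha^2}+R\Big)\lesssim\frac{m\Lambda_0^2R}{\alpha}.
\]
Substituting the values of $R$ and $\Lambda_0$ gives both bounds.
\end{proof}

In the setting of \cite[Theorem 2]{LHW} we may take $\chi=4$, so $C_0$ is an absolute constant. For fixed $\epsilon<1$ our width condition is then the one assumed there, while the condition on $\epsilon\sqrt{mn}$ is gone. For real labels, the bound in (ii) is $O(\log^2p/(\alpha^2m^2p))$ times the earlier one, and Lemma~\ref{lem:gauss}(iii) retains the exact recovery of $W(T)$. An output-layer error of order $1/p$ is in fact attained by returning $\beta(0)$, as \eqref{T1} shows. For smaller filters, down to $k=2$, Lemma~\ref{lem:gauss}(ii) makes $C_0$ a polynomial in $mn$ at any fixed confidence level.

The step-size conditions compare as follows. The loss displayed in \cite{LHW} has a factor $1/n$, which the proofs there omit. With that factor, our condition says that $m^2\gamma$ is small, and it follows from theirs when $m\le n$. Without it, ours is stronger by a factor $m$. Ours is the usual stability requirement, since $G$ has an eigenvalue of order $m^2n$ for those inputs.

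Real labels cannot be rounded. A local inverse of the training map is not enough either, because nearby label vectors can switch gates at different times and could conceivably produce the same observed weights. We show that this almost surely does not happen.

For $y'\in[-1,1]^n$, train from the known initialization with labels $y'$. Let $M(y')$ be the set of positions $(j,i)$ at which the resulting hidden layer equals $\Theta$. Call $y'$ \emph{consistent} if
\begin{itemize}
\item $M(y')$ contains a position of every filter, and
\item the rows of $D_{\cS}$ indexed by $M(y')$ form a matrix whose $n$-th singular value is at least $\alpha\sqrt m/C_1$.
\end{itemize}
This test does not use $y$. A consistent vector can be found by solving finitely many systems of polynomial equations and inequalities.

\begin{theorem}\label{thm:real}
Assume the conditions of Theorem~\ref{thm:main} and \eqref{eq:time}. Suppose that, for each $s$ and $i$, the $m$ numbers $(\xi_{s1})_i,\dots,(\xi_{sm})_i$ have distinct subset sums, as holds almost surely for Gaussian patches. Fix any $y\in[-1,1]^n$. With probability at least $1-1/p-p\epsilon^k$, the vector $y$ is the only consistent vector. Training on the consistent vector then returns $W(T)$ and $\beta(T)$ exactly.
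\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:real}]
Every filter has an uncontaminated entry with probability at least $1-p\epsilon^k$. Also $\|D_{\cC}v\|\ge\|D_{\cC}v\|_1/\sqrt{pk}\gtrsim\alpha\sqrt m\|v\|$ on the event of Lemma~\ref{lem:design}. So $y$ is consistent on the intersection of these two events.

Fix $z$. Let $\Omega$ be the set of initializations that satisfy the inequalities of Lemma~\ref{lem:design} and admit a consistent $y'\ne y$. It suffices to prove that $\Omega$ has Lebesgue measure zero.

\emph{Step 1: reduction to polynomials.} Cover $\Omega$ by finitely many sets, according to the initial patterns, the sets $F_j$, the set $M=M(y')$, and the schedules $\sigma,\sigma'$ followed at times $t<T$ by training on $y$ and $y'$. We use two standard facts \cite{BCR}. A set defined by a first-order formula in polynomial inequalities is semialgebraic, and a semialgebraic set of positive measure has an interior point. Thus, if $\Omega$ is not null, one of the covering sets contains a nonempty open set $\mathcal O$. Fix $\theta_\circ\in\mathcal O$. By Theorem~\ref{thm:train}(A), both schedules are admissible for $\theta_\circ$; we extend them to time $T$ by the initial patterns.

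Let $w^\sigma(\theta,y)$ be the hidden layer after $T$ steps of the gated run. Define the polynomial map
\[
\Phi(\theta,v)=w^{\sigma'}(\theta,y+v)-w^\sigma(\theta,y)-z .
\]
For every $\theta\in\mathcal O$ there is a vector $v$ with
\begin{equation}\label{eq:bad}
0<\|v\|\le2\sqrt n,\qquad\Phi_M(\theta,v)=0 .
\end{equation}

\emph{Step 2: continuation.} For $Z\in\cZ$, let $M'$ consist of the positions of $M$ in stable filters outside $Z$. Let $\Pi$ be the pseudoinverse of $D_{M'}$, evaluated at $\theta_\circ$. At most one stable filter has been removed, and its block has norm $\lesssim\sqrt{m\ell/p}$. So consistency gives $\Pi D_{M'}=I$ and $\|\Pi\|\le2C_1/(\alpha\sqrt m)$. Put
\[
\Psi=\Pi\Phi_{M'},\qquad \theta_\tau=\theta_\circ^{Z,\tau},\qquad \rho=10\sqrt{m\nb},\qquad \mathbb B=\{v\in\mathbb C^n:\|v\|\le\rho\}.
\]

\emph{Claim.} Suppose that $Z$ is a single filter or that $z_M=0$. Then, for $\theta$ in a connected open neighborhood of the segment $\{\theta_\tau:0\le\tau\le1\}$, the map $\Psi(\theta,\cdot)$ has exactly one zero $v(\theta)$ in $\mathbb B$. This zero is analytic in $\theta$, and $\Phi_M(\theta,v(\theta))=0$.

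To prove the claim, let $Q_\tau$ be the matrix $(AJ_T)^{-1}$ at $\theta_\tau$. The matrix $D_{M'}$ does not depend on $\tau$. By Theorem~\ref{thm:train}(B) and \eqref{T3}, the vector $\Pi\Delta w_{M'}(T)$ satisfies the hypothesis of Lemma~\ref{lem:inv} in every admissible run from $\theta_\tau$. Apply that lemma to the two runs in $\Phi$ and subtract. This gives
\[
Q_\tau\Psi(\theta_\tau,v)=v+b_\tau(v)-Q_\tau\Pi z_{M'},\qquad \|b_\tau(v)\|\le\rho/10\quad\text{for }v\in2\mathbb B .
\]
The map $b_\tau$ is polynomial. By Cauchy's estimate, its derivative has norm at most $1/10$ on $\mathbb B$.

We also have $\|Q_\tau\Pi z_{M'}\|\le0.6\rho$. This is trivial if $z_M=0$. If $Z$ is a single filter, \eqref{eq:bad} at $\theta_1=\theta_\circ$ gives $\|Q_1\Pi z_{M'}\|\le2\sqrt n+\rho/10\le0.3\rho$, and Lemma~\ref{lem:Q} gives $\|Q_\tau Q_1^{-1}\|\le2$.

Hence $v\mapsto v-Q_\tau\Psi(\theta_\tau,v)$ maps $\mathbb B$ into $0.7\mathbb B$, with derivative of norm at most $1/10$. When $\theta_\tau$ is replaced by a nearby $\theta$, the same holds with $0.8$ and $1/5$. The contraction principle gives the unique zero $v(\theta)$, and the implicit function theorem makes it analytic. Near $\theta_\circ$, uniqueness identifies it with the vector in \eqref{eq:bad}. So the analytic function $\Phi_M(\theta,v(\theta))$ vanishes on an open set, and hence on the whole connected neighborhood. The claim is proved.

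\emph{Step 3: all matched entries are uncontaminated.} Let $(j,i)\in M$ and apply the claim with $Z=\{j\}$. At $\tau=0$ the pair $(\beta_j,w_j)$ starts at zero and stays there in both runs. Thus $0=\Phi_{ji}=-z_{ji}$. We conclude that $z_M=0$, so the claim also applies with $Z=\cU$. We take $Z=\cU$ from now on.

\emph{Step 4: removing the unstable filters.} If $\sigma=\sigma'$, then $\Psi(\theta_\circ,0)=0$, which contradicts \eqref{eq:bad} and uniqueness. So $\sigma_j\ne\sigma_j'$ for some $j$, necessarily in $\cU$. Choose $i$ with $(j,i)\in M$.

Consider starting points $\theta$ near $\theta_0$ in which $(\beta_j,w_j)=(\zeta,0)$ and all other unstable filters vanish. If $\zeta=0$, the two schedules give the same run on the labels $y$, so $v(\theta)=0$. Given the residuals, the recursion for one filter is linear in its starting value. Hence $w_{ji}(T)=\zeta\,\pi_\sigma(r,r')$ for a polynomial $\pi_\sigma$ in the residuals, of the form
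\begin{equation}\label{eq:pi}
\pi_\sigma(r,r')=\frac\gamma{\sqrt p}\sum_{t<T}\big(g[\sigma_j(t)]\,r'(t)\big)_i+\text{terms of higher degree}.
\end{equation}
Divide $\Phi_{ji}(\theta,v(\theta))=0$ by $\zeta$ and let $\zeta\to0$. We obtain
\begin{equation}\label{eq:id}
\pi_\sigma(r,r')=\pi_{\sigma'}(r,r').
\end{equation}
Now both sides use the same residuals, namely those of the run with labels $y$ that contains only the stable filters, with their constant gates $g_j$. Both sides are polynomials in $(\beta_{\cS},w_{\cS})$, and they agree on an open set. So \eqref{eq:id} holds for every $(\beta_{\cS},w_{\cS})$.

\emph{Step 5: the contradiction.} Keep $D_{\cS}$ at its value at $\theta_\circ$. The matrix $H_{\cS}=D_{\cS}^\top D_{\cS}$ is invertible. For $\mu>0$ and $\omega\in\mathbb R^n$, take
\[
\beta_{\cS}=\mu\,(\beta_\circ)_{\cS},\qquad w_{\cS}=\mu^{-1}D_{\cS}H_{\cS}^{-1}(y-\omega).
\]
The initial output of the gated network is $\mu D_{\cS}^\top w_{\cS}=y-\omega$, so $r(0)=\omega$. With constant gates we have $r(t+1)=(I-\gamma D_W(t)^\top D_W(t))r'(t)$. At $\omega=0$ the run is stationary. Its two Gram matrices are then $\mu^{-2}G_*$ and $\mu^2H_{\cS}$, where $G_*$ does not depend on $\mu$. Therefore
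\[
r'(t)=A_\mu(B_\mu A_\mu)^t\omega+O(\|\omega\|^2),\qquad A_\mu=I-\gamma\mu^{-2}G_*,\quad B_\mu=I-\gamma\mu^2H_{\cS}.
\]
Let $d_t^\top$ be the $i$-th row of $g[\sigma_j(t)]-g[\sigma'_j(t)]$. By \eqref{eq:pi}, the part of \eqref{eq:id} that is linear in $\omega$ reads
\[
\sum_{t<T}d_t^\top A_\mu(B_\mu A_\mu)^t=0\qquad\text{for all }\mu>0 .
\]
Let $t_*$ be the last time at which $\sigma_j(t)\ne\sigma_j'(t)$. The subset sums are distinct, so $d_{t_*}\ne0$. The left side is a Laurent polynomial in $\mu$, and its coefficient of $\mu^{2t_*}$ is $(-\gamma)^{t_*}d_{t_*}^\top H_{\cS}^{t_*}\ne0$. This contradiction shows that $\Omega$ is null.
\end{proof}

If $(1-\epsilon)k\ge2\log p$, the failure probability in Theorem~\ref{thm:real} is at most $2/p$. Unlike \cite[Theorem 3]{LHW} and \cite[Theorem 5.3]{GL}, the theorem does not freeze the hidden layer. The limit \eqref{eq:time} excludes only very long training. Indeed, \eqref{eq:H} gives $\sqrt p/(N\ell^2)\ge p^{1/6}\ell^{-2/3}$. For bounded $\chi$, Theorem~\ref{thm:train} then shows that the residual has shrunk by a factor $\exp(-cp^{1/6}\ell^{-2/3})$ when the limit is reached.

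\section{Conclusion}\label{sec:concl}
Decoding all filters together purifies both layers of a jointly trained ReLU CNN exactly. It needs neither large filters nor a small contaminated fraction. Two questions remain open for real labels: whether the consistent vector can be found in polynomial time, and whether \eqref{eq:time} can be removed. Our guarantees concern noise that is independent of the initialization, and they do not cover poisoned training data.

\appendix[Proof]
\subsection{Proofs of Lemmas 1 and 2}
We use the standard Chernoff, Gaussian concentration, symmetrization and contraction inequalities \cite{BLM}.

\begin{proof}[Proof of Lemma \ref{lem:design}]
(i) The first two bounds follow from Gaussian and chi-squared tails and a union bound, since $N\le p$. The number of $j$ with $(s,a)\in F_j$ is binomial with mean at most $p\chi R$, and $pR\ge\ell$. So this number is $\lesssim pR$ with probability at least $1-p^{-5}$. Given $w$, the sum of $\beta_j^2$ over these $j$ is chi-squared, and it obeys the same bound.

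(ii) Condition on $w$, which determines $Z$ and $D_\beta$. The best constant in the inequality is the norm of the projection of $\beta_Z$ onto a subspace of dimension at most $n$. It is $\lesssim\sqrt{n+\ell}$ with probability at least $1-p^{-5}$. There are at most $2p+2$ sets $Z$.

(iii) For a unit vector $v$, let
\[
Y_j(v)=\frac{\mathbb I\{j\in\cS,\ |\beta_j|\ge1\}}{\sqrt{km}}\sum_{i:z_{ji}=0}|(g_jv)_i| .
\]
These variables are independent, lie in $[0,\chi]$, and are $\chi$-Lipschitz in $v$. A filter is unstable with probability at most $\chi NR\le1/(2\chi^2)$. By \eqref{eq:reg} and independence,
\[
\mathbb EY_j(v)\ge\alpha\,\mathbb P(|\beta_j|\ge1)\Big(\frac1\chi-\frac1{2\chi}\Big)\ge\frac\alpha{7\chi}.
\]
By Chernoff's bound, the average of the $Y_j(v)$ is at least $\alpha/(14\chi)$, except with probability $\exp(-p\alpha/(56\chi^2))$. Take a net of the sphere with mesh $\alpha/(28\chi^2)$ and at most $(84\chi^2/\alpha)^n$ points. By \eqref{eq:H}, the union bound over the net costs at most $p^{-5}$. The average is then at least $\alpha/(28\chi)$ on the whole sphere, which proves the bound on $\|D_{\cC}v\|_1$.

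The same argument with $z=0$ and $\alpha=1$ bounds $\|D_{\cS}v\|_1$ from below, and $\|D_{\cS}v\|\ge\|D_{\cS}v\|_1/\sqrt{pk}$. Finally, given $w$ and $z$, the vector
\[
D_{\cS}^\top\sign(z_{\cS})=p^{-1/2}\sum_{j\in\cS}\beta_jg_j^\top\sign(z_j)
\]
is centered Gaussian with expected squared norm at most $\chi^2km$. Gaussian concentration finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:gauss}]
Let $\Gamma$ be a $q\times N$ standard Gaussian matrix. By symmetrization and contraction, $\sup_{\|v\|=1}(q\sqrt{2/\pi}-\|\Gamma v\|_1)$ has mean at most $2\sqrt{qN}$. It is also $\sqrt q$-Lipschitz in $\Gamma$. So for $q\ge CN$, with probability at least $1-e^{-q/C}$,
\begin{equation}\label{eq:kashin}
\|\Gamma v\|_1\ge q\|v\|/2\qquad\text{for all }v.
\end{equation}

(i) Apply \eqref{eq:kashin} to $\Gamma=\sqrt k\,\Xi$. It gives $\|\xi_{sa}\|\ge1/2$. Also $\|\Xi\|\le2$ with probability at least $1-e^{-k/C}$. For a unit $v\in\mathbb R^n$, write $g(u)v=\Xi h$ with $h_{sa}=v_s\mathbb I\{u^\top\xi_{sa}>0\}$. Then $\|h\|\le\sqrt m$ and $\mathbb E_u\|h\|^2=m/2$. Hence $\mathbb E_u\|h\|\ge\sqrt m/2$, and $\mathbb E_u\|g(u)v\|_1\ge\sqrt{km}/4$.

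(ii) The norm of a patch is below $t$ with probability at most $t$. Since $k\ge2$, the same holds for its distance to the line through another patch. So, with probability at least $1-\kappa$, all these norms and distances exceed $\kappa/(2N^2)$, and the squared norms sum to at most $2Nk/\kappa$. The sines of all pairwise angles are then at least some $\vartheta$ that is inverse polynomial in $2N/\kappa$.

It remains to check the last condition in \eqref{eq:reg}. We isolate one gate, as in the eigenvalue bound of \cite{OS}. Given a unit $v$, choose $s$ with $|v_s|\ge n^{-1/2}$. Write $u=u_\perp+t\,\xi_{s1}/\|\xi_{s1}\|$ with $u_\perp\perp\xi_{s1}$. With probability at least $1/2$, every other patch $\xi$ has $|u_\perp^\top\xi|>\vartheta\|\xi\|/(2N)$. Independently, $0<|t|<\vartheta/(2N)$ with probability at least $\vartheta/(4N)$. On this event, the reflection $t\mapsto-t$ changes only the gate $(s,1)$, and so it changes $g(u)v$ by $\pm v_s\xi_{s1}$. Therefore $\mathbb E\|g(u)v\|_1\ge\vartheta\|\xi_{s1}\|/(16N\sqrt n)$. Since $k<CN$, the claim follows.

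(iii) This is the argument of \cite{GL}. Let $\Gamma=\sqrt k\,\Xi$. With probability at least $1-e^{-\alpha k/8}$, the vector $z_j$ has at least $\alpha k/2$ zeros. Condition on $z_j$ and apply \eqref{eq:kashin} to those rows. With probability at least $1-p^{-3}$, we also have $\|\Gamma^\top\sign(z_j)\|=O(\sqrt{k(N+\ell)})<\alpha k/4$. As in \eqref{eq:sharp}, it follows that $\|z_j+\Gamma v\|_1>\|z_j\|_1$ for all $v\ne0$. Since $\Delta w_j(T)$ lies in the range of $\Gamma$, the program recovers it. A union bound over $j$ completes the proof.
\end{proof}

\subsection{Additional lemmas for Theorem 1}
From here on, the inequalities of Lemma~\ref{lem:design} are assumed. At every starting point $\theta^{Z,\tau}$ they give
\begin{equation}\label{eq:basic}
\|D_\beta\|_F\lesssim m\sqrt n,\qquad |G_{ss'}|\lesssim m^2,\qquad m\lesssim\lambda_{\min}(H)\le\|H\|\lesssim m,\qquad |v^\top f_0|\lesssim\sqrt{\nb}\,\|D_\beta v\|.
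\end{equation}
The upper bounds on the matrices follow from part (i); in particular, each column of $D_\beta$ has norm $\lesssim m$. The lower bound on $H$ follows from part (iii), because at most one stable filter is scaled and it contributes $\lesssim m\ell/p$. For the last bound, apply part (ii) to $Z$ and its complement, and use $\tau^2\le\tau$.

\begin{lemma}\label{lem:lin}
For an admissible run, $\frac34I\preceq A\preceq I$, and the following hold.
\begin{enumerate}
\item[(i)] $\|J_t\|\lesssim\min\{\gamma t,1/m\}$, \ $\gamma\sum_{t\ge0}\|D_\beta L^t\|\lesssim m^{-1/2}$, \ and $\gamma\sum_{t\ge0}\|KL^t\|\lesssim\lambda$.
\item[(ii)] $J_T^{-1}=K+V$ with $\|V\|\lesssim1/(\gamma T)$, \ and $\gamma\sum_{t<T}\|J_T^{-1}L^t\|\lesssim\lambda$.
\item[(iii)] $\|L^tr_0\|\lesssim m\sqrt{n\nb}$, \ $\gamma\sum_{t\ge0}\|L^tr_0\|\lesssim\sqrt{\nb/m}$, \ and $\|D_\beta J_tr_0\|\lesssim\sqrt{\nb}$.
\end{enumerate}
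\end{lemma}

\begin{proof}
By \eqref{eq:H} and \eqref{eq:basic}, $\gamma\|G\|$ and $\gamma\|H\|$ are at most $1/4$. The matrix
\[
\widetilde K=A^{1/2}KA^{-1/2}=G+A^{1/2}HA^{1/2}
\]
is symmetric. Its eigenvalues lie in an interval $[x_0,x_1]$ with $x_0\gtrsim m$, $x_1\lesssim m^2n$ and $\gamma x_1\le1/2$. Since $\widetilde K\succeq G$ and $A$ commutes with $G$, we have $\|D_\beta v\|\lesssim\|\widetilde K^{1/2}A^{1/2}v\|$. For $x\in[x_0,x_1]$ and $\nu\in\{0,\frac12,1\}$,
\[
x^\nu(1-\gamma x)^t\lesssim\min\Big\{x_1,\frac1{\gamma(t+1)}\Big\}^\nu e^{-\gamma x_0t/2}.
\]
Multiply the right side by $\gamma$ and sum over $t$. For the three values of $\nu$, the sum is $\lesssim1/m$, $\lesssim m^{-1/2}$ and $\lesssim\lambda$, respectively. This proves (i).

For (ii), put $h=1-\gamma x$. Then
\[
\frac1{\gamma\sum_{t<T}h^t}-x=\frac{h^T}{\gamma\sum_{t<T}h^t}\in\Big[0,\frac1{\gamma T}\Big].
\]
This bounds $V$. The bound on the sum follows from (i) and $\|L^t\|\lesssim1$.

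For (iii), the last inequality in \eqref{eq:basic} and $\|y\|\lesssim\sqrt{m\nb}$ show that $A^{1/2}r_0=\widetilde K^{1/2}b$ with $\|b\|\lesssim\sqrt{\nb}$. The first two bounds now follow from the case $\nu=1/2$. The third follows from $\|D_\beta J_tr_0\|\lesssim\|(I-(I-\gamma\widetilde K)^t)b\|$.
\end{proof}

\begin{lemma}\label{lem:step}
Consider an admissible run, or Algorithm~\ref{alg:train} with $y\in[-1,1]^n$. If $\Lambda(t)\le\Lambda_0$, then the run is admissible and \eqref{T1}--\eqref{T4} hold up to time $t$.
\end{lemma}

\begin{proof}
Let $n_{js}=\#\{a:(s,a)\in F_j\}\le m$. Lemma~\ref{lem:design}(i) gives
\begin{equation}\label{eq:count}
\sum_j(1+\beta_j^2)\,n_{js}\lesssim pmR .
\end{equation}

\emph{Movement of one filter.} We prove the first two bounds of \eqref{T1} by induction. Suppose they hold up to a time $t'\le t$. Each preactivation has then moved by at most $R$. In particular, Algorithm~\ref{alg:train} has changed no gate outside $F_j$, so it is admissible up to $t'$. The vector $q_j(t')=(g_j(t')-g_j)^\top w_j(t')$ has entries $|q_{js}(t')|\le2Rn_{js}$. The $j$-th row of $D_\beta(t')-D_\beta$ is $p^{-1/2}(g_j^\top\Delta w_j(t')+q_j(t'))^\top$. By \eqref{eq:count},
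\begin{equation}\label{eq:dD}
\|D_\beta(t')-D_\beta\|_F^2\lesssim mR^2(1+NR)\lesssim mR^2 .
\end{equation}
Hence $\gamma\|G(t')-G\|\lesssim R$, and so
\begin{equation}\label{eq:rr}
\|r'(t')-Ar(t')\|\lesssim R\|r(t')\|,\qquad\|r'(t')\|\le2\|r(t')\| .
\end{equation}
All preactivations are $\lesssim\sqrt\ell$, so $\|g_j(t')^\top w_j(t')\|\lesssim m\sqrt{n\ell}$. If $t'<t$, summing the updates gives first
\[
|\Delta\beta_j(t'+1)|\lesssim m\sqrt{n\ell/p}\,\Lambda_0\le\sqrt NR,\qquad\text{and then}\qquad
\|\Delta w_j(t'+1)\|\lesssim\sqrt{m\ell/p}\,\Lambda_0=R/C_1 .
\]
By \eqref{eq:small} and the choice of $c_1$, the induction closes. Summing the updates of $\beta$ also gives, for $t'\le t$,
\begin{equation}\label{eq:crude}
\|\Delta\beta(t')-D_\beta\bar r(t')\|\lesssim\sqrt mR\Lambda(t'),\qquad\|\Delta\beta(t')\|\lesssim m\sqrt n\,\Lambda_0 .
\end{equation}

\emph{Hidden-layer updates.} For $t'<t$, write $D_W(t')r'(t')-D_WAr(t')=U_1+U_2+U_3$, where
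\[
[U_1]_j=\frac{\Delta\beta_j(t'+1)\,g_j(t')r'(t')}{\sqrt p},\qquad
[U_2]_j=\frac{\beta_j(g_j(t')-g_j)r'(t')}{\sqrt p},\qquad
U_3=D_W(r'(t')-Ar(t')).
\]
The vector $U_2$ vanishes on stable filters. Abbreviate $r=r(t')$ and $r'=r'(t')$. By \eqref{eq:count} and \eqref{eq:rr},
\begin{equation}\label{eq:U}
\begin{gathered}
\|U_1\|\lesssim\sqrt{m/p}\,\|\Delta\beta(t'+1)\|\,\|r\|,\qquad\|U_3\|\lesssim\sqrt mR\|r\|,\\
\|U_2\|^2\lesssim\frac1p\sum_{j,s}\beta_j^2n_{js}|r'_s|^2\lesssim mR\|r\|^2,\qquad
\|D_W^\top U_2\|\lesssim\frac{\sqrt m}p\sum_{j,s}\beta_j^2n_{js}|r_s'|\lesssim m^{3/2}\sqrt nR\|r\| .
\end{gathered}
\end{equation}

\emph{Output error.} Expanding $D_\beta(t)^\top\beta(t)-f_0$ gives, with all increments taken at time $t$,
\[
e(t)=D_\beta^\top(\Delta\beta-D_\beta\bar r)+(D_\beta(t)-D_\beta)^\top\Delta\beta+D_W^\top(\Delta w-D_WA\bar r)+\frac1{\sqrt p}\sum_j\beta_jq_j(t).
\]
Note that $\sqrt m\Lambda_0\le R\sqrt p$. By \eqref{eq:basic}, \eqref{eq:dD}, \eqref{eq:crude} and \eqref{eq:U}, each of the first three terms has norm $\lesssim m^{3/2}\sqrt nR\Lambda_0\le\cE$. By \eqref{eq:count}, each entry of the last term is $\lesssim m\sqrt pR^2$. So $\|e(t)\|\lesssim\cE$, and likewise at earlier times.

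The definition of $e$ gives $\bar r(t'+1)=L\bar r(t')+\gamma(r_0-e(t'))$. Therefore
\begin{equation}\label{eq:duh}
\bar r(t)=J_tr_0-\gamma\sum_{t'<t}L^{t-1-t'}e(t'),\qquad
r(t)=L^tr_0-e(t)+\gamma\sum_{t'<t}KL^{t-1-t'}e(t').
\end{equation}
Lemma~\ref{lem:lin} now gives \eqref{T2}, and also $\|D_\beta\bar r(t)\|\lesssim\sqrt{\nb}+\cE/\sqrt m\lesssim\sqrt{\nb}$. Together with the first bound in \eqref{eq:crude}, this completes \eqref{T1}. Inserting $\|\Delta\beta\|\lesssim\sqrt{\nb}$ into \eqref{eq:U} gives $\|U_1\|\lesssim\sqrt mR\|r\|$. Summing \eqref{eq:U} over time then proves \eqref{T3} and \eqref{T4}.
\end{proof}

\subsection{Additional lemma for Theorem 2}
\begin{lemma}\label{lem:inv}
Consider an admissible run with $\Lambda(T)\le\Lambda_0$. Let $u\in\mathbb C^n$ satisfy $\|u-A\bar r(T)\|\lesssim C_1R\Lambda(T)/\alpha$. Then $b=f_0+(AJ_T)^{-1}u-y$ satisfies
\[
\|b\|_\infty\lesssim C_1^4\delta,\qquad\|b\|\lesssim C_1^4\delta\sqrt{m\nb}.
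\]
\end{lemma}

\begin{proof}
Put $h=A^{-1}u-\bar r(T)$. By \eqref{eq:duh} and Lemma~\ref{lem:lin}(ii),
\[
b=Kh+Vh-\gamma\sum_{t<T}J_T^{-1}L^{T-1-t}e(t),
\]
and the last sum has norm $\lesssim\lambda\cE$. By \eqref{eq:basic}, each row of $K$ has norm $\lesssim m^2\sqrt n$. By \eqref{T2} and Lemma~\ref{lem:lin}(iii),
\[
\frac{\Lambda(T)}{\gamma T}\le\max_{t<T}\|r(t)\|\lesssim m\sqrt{n\nb}\le m^2\sqrt n\,\Lambda_0 .
\]
So $\|Kh+Vh\|_\infty\lesssim C_1m^2\sqrt nR\Lambda_0/\alpha$. Multiplying by $\sqrt n$ gives $\|Kh+Vh\|\lesssim C_1^2(NR/\alpha)\sqrt{m\nb}$. Both claims follow from \eqref{eq:small}.
\end{proof}

\subsection{Additional lemma for Theorem 3}
\begin{lemma}\label{lem:Q}
Let $Z$ be a single filter, and let $Q_\tau$ be the matrix $(AJ_T)^{-1}$ at $\theta^{Z,\tau}$. Then $\|Q_\tau Q_1^{-1}\|\le2$ for all $\tau\in[0,1]$.
\end{lemma}

\begin{proof}
Mark the matrices at $\theta^{Z,\tau}$ with a prime, and leave those at $\theta$ unmarked. One filter contributes $\lesssim m^2n\ell/p$ to $G$ and $\lesssim m\ell/p$ to $H$. Hence $\|K-K'\|\lesssim m^2n\ell/p$ and $\|A'^{-1}A-I\|\lesssim\ell/p$. Solving the recursion $J_{t+1}=L'J_t+\gamma(I-(K-K')J_t)$ gives
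\[
J_T=J_T'-\gamma\sum_{t<T}(L')^{T-1-t}(K-K')J_t .
\]
By Lemma~\ref{lem:lin}, $\|(J'_T)^{-1}J_T-I\|\lesssim\lambda N\ell/p$ and $\|(J'_T)^{-1}\|\,\|J_T\|\lesssim N$. Since $Q_\tau Q_1^{-1}=(J_T')^{-1}A'^{-1}AJ_T$, we obtain $\|Q_\tau Q_1^{-1}-I\|\lesssim\lambda N\ell/p\le\delta^2$. The claim follows from \eqref{eq:H}.
\end{proof}

\end{document}
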